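\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Asymptotically Exact Minimax Dynamic Regret for\\
High-Dimensional Exp-Concave Losses and Online Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published upper and lower bounds on the dynamic regret of exp-concave losses agree up to constants and logarithmic factors. We determine the minimax value itself, up to a factor $1+o(1)$, in high dimension. Consider $T$ rounds of $\alpha$-exp-concave losses on the ball of radius $D$ in $\bbR^n$, with observed gradients bounded by $G$ and $\alpha GD<1$. Against comparison sequences of path length $V$, the minimax regret is asymptotic to
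\[
\min_{\sigma>0}\left\{\frac{\alpha G^2\sigma^2T}{2}
+\frac{n}{2\alpha}\log\Big(1+\frac{D^2}{n\sigma^2}\Big)
+\frac{V}{2\alpha\sigma}\sqrt{\frac{nD^2}{D^2+n\sigma^2}}\right\}
\]
whenever $n\to\infty$ and $(1+V)/T\to0$. No relation between $n$ and $T$ is needed. The formula gives the leading constants of the logarithmic, cube-root and square-root regimes, and the transitions between them. One proper algorithm attains it for all such $V$ at once, so static and dynamic regret need not be traded off, even in the leading constant. The same formula is the minimax regret of online least-squares regression.
\end{abstract}

\section{Introduction}

An online learner commits to each decision before seeing the data on which it will be judged. In round $t$ it picks $\theta_t$ from a convex set $\cS\subset\bbR^n$. An adversary then reveals a loss $f_t$, and the learner pays $f_t(\theta_t)$.

\emph{Static regret} compares the total payment with that of the best single point. For drifting data, a better measure is the \emph{dynamic regret} against a sequence $z_1,\dots,z_T\in\cS$ of bounded path length:
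\[
\cR_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),
\qquad \sum_{t=2}^T\|z_t-z_{t-1}\|\le V.
\]
Static regret is the case $V=0$. For convex losses, gradient descent gives $O(\sqrt T(1+V))$ \cite{zinkevich}, and the optimal order is $\sqrt{T(1+V)}$ \cite{ader}.

Exp-concave losses allow static regret $O(n\log T)$ \cite{hazan}. Yuan and Lamperski \cite{yuan} added a forgetting factor $\gamma$ to the online Newton method. Their main theorem states that
\begin{equation}\label{eq:yl}
\cR_d\le-a_1T\log\gamma-a_2\log(1-\gamma)+\frac{a_3V}{1-\gamma}+a_4
\end{equation}
for problem-dependent constants $a_i$. The choice of $\gamma$ trades static against dynamic regret, and tuning it gives $O(\log T+\sqrt{TV})$.

Baby and Wang \cite{baby21,baby22} later showed that the right order in fixed dimension is $T^{1/3}V^{2/3}$, up to logarithms. For proper learning on general convex sets, the dimension factor in this term was reduced to $n$ in \cite{mixability} (see also \cite{portfolios}), and to $n^{2/3}$ in \cite{switching,interval}. The strongest published result that we know of is due to Li et al.\ \cite{li}:
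\begin{equation}\label{eq:li}
\cR_d=O\Big(n\log^2T+\min\big\{(nTV^2)^{1/3}\log^{4/3}T,\ \sqrt{T(1+V)},\ T\big\}\Big).
\end{equation}
Their lower bound matches this up to logarithmic factors when $T\gtrsim n^2$.

Exact minimax values are known for some related games. These include static regret with linear or strongly convex losses \cite{abernethy}, and square-loss forecasting with a \emph{quadratic} penalty on the comparison sequence \cite{koolen}. A path-length budget is harder to handle, because it can be spent on slow drift, on jumps, or on any mixture of the two.

Suppose that $\cS$ lies in the ball of radius $D$, the losses are $\alpha$-exp-concave, and the observed gradients have norm at most $G$. Our results are expressed through
\begin{equation}\label{eq:psi}
\begin{gathered}
B(\sigma,V)=\frac{\alpha G^2\sigma^2T}{2}+\frac{n}{2\alpha}\log\Big(1+\frac{D^2}{n\sigma^2}\Big)+\frac{V\sqrt{m(\sigma)}}{2\alpha\sigma},\\
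m(\sigma)=\Big(\frac1n+\frac{\sigma^2}{D^2}\Big)^{-1},
\qquad \Psi(V)=\min_{\sigma>0}B(\sigma,V).
\end{gathered}
\end{equation}
The number $m(\sigma)$ is an effective dimension. Indeed, $\sigma^2m(\sigma)$ is Pinsker's linear minimax risk \cite{pinsker} for estimating a point of the ball in Gaussian noise of variance $\sigma^2$.

We prove the following.
\begin{enumerate}
\item On every compact convex set, a mirror descent method over probability measures replaces the right side of \eqref{eq:yl} by $B(\sigma,V)$, up to a factor that tends to one as $m(\sigma)\to\infty$ and $\sigma\to0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:B}). The same holds for online least-squares (Theorem~\ref{thm:ls}).
\item A meta-algorithm obtains $\Psi(V)$, up to the same factor, without knowing $V$ (Theorems~\ref{thm:meta} and~\ref{thm:metals}).
\item On the ball, with $\alpha GD<1$, no algorithm does asymptotically better (Theorem~\ref{thm:lower}). For fixed $\alpha,G,D$, the minimax regret is
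\[
\Big(1+O\big(n^{-1/3}+((1+V)/T)^{1/6}\big)\Big)\Psi(V).
\]
\item At the two ends of its range (Proposition~\ref{prop:psi}), $\Psi(V)$ is asymptotic to
\[
\frac{n}{2\alpha}\log\frac{\alpha^2G^2D^2T}{n^2}+\frac32\Big(\frac{nG^2TV^2}{4\alpha}\Big)^{1/3}
\qquad\text{and}\qquad G\sqrt{T(D^2+DV)}.
\]
\end{enumerate}
In high dimension, this closes both the logarithmic gap and the constant gap left by \eqref{eq:li}. The improvement concerns regret only. The algorithm of \cite{li} is efficient, while ours solves a convex program over measures in every round.

Several ingredients come from earlier work. Tracking by mirror descent goes back to \cite{herbster}. Gaussian smoothing of the comparator is used in \cite{mixability,li}, and the entropy of Gaussian mixtures appears in a mirror map in \cite{heavy}. Polyanskiy and Wu \cite{pw} studied the continuity of smoothed entropy under transport. Superharmonic densities, combined with Gaussian integration by parts, are classical in shrinkage estimation \cite{stein,george}. Our lower bound extends the orthogonal-gradient adversary of \cite{abernethy}. The new steps are a smoothing kernel whose movement cost is asymptotically exact for every path, and a matching adversary.

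\paragraph{Notation.}
Norms are Euclidean and logarithms are natural. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, and $\KL$ denotes relative entropy. The letter $C$ is a universal constant that may change from line to line.

\section{Smoothed-Entropy Mirror Descent}

We assume that $\cS$ is compact and convex, with $\|z\|\le D$ on $\cS$. Each $f_t$ is differentiable and $\alpha$-exp-concave, so that $e^{-\alpha f_t}$ is concave on $\cS$. The adversary may choose $f_t$ after seeing $\theta_t$. The observed gradient $\nabla_t=\nabla f_t(\theta_t)$ satisfies $\|\nabla_t\|\le G$. These assumptions hold in all three cases of Theorem~1 of \cite{yuan}. The tangent inequality for $e^{-\alpha f_t}$ gives
\begin{equation}\label{eq:tangent}
0<e^{\alpha(f_t(\theta_t)-f_t(z))}\le1+\alpha\nabla_t^\top(\theta_t-z),\qquad z\in\cS.
\end{equation}

The algorithm has two parameters, $\sigma>0$ and $k>0$. Put
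\[
m=m(\sigma),\qquad c=\frac{m}{D^2}=\frac1{\sigma^2+D^2/n},\qquad
v(\gamma)=\sigma^2+(1-\gamma^2)\frac{D^2}n .
\]
Let $\Gamma$ have density $k\gamma^{k-1}$ on $(0,1)$, and let $\xi\sim N(0,I)$ be independent of $\Gamma$. A point $z$ is smoothed by a random discount and Gaussian noise:
\begin{equation}\label{eq:kernel}
U_z=\Gamma z+\sqrt{v(\Gamma)}\,\xi,\qquad \hat z=(1+1/k)U_z .
\end{equation}
Let $q_z$ be the density of $U_z$. For a probability measure $\nu$ on $\cS$, let $p_\nu=\int q_z\,d\nu(z)$. Given a density $p_t$ and a continuous reward $r_t$ on $\cS$, the update is
\begin{equation}\label{eq:update}
\nu_{t+1}\in\argmax_\nu\Big\{\int r_t\,d\nu-\KL(p_\nu\|p_t)\Big\},\qquad p_{t+1}=p_{\nu_{t+1}}.
\end{equation}
It starts at $t=0$, with $r_0=0$ and with $p_0$ the density of $N(0,I/c)$. Finally, define
\begin{equation}\label{eq:taulambda}
\tau^2=\Big(1+\frac1k\Big)^2\Big(\sigma^2+\frac{2D^2}{nk}\Big)+\frac{D^2}{k^2},\qquad
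\lambda^2=\frac{m}{4\sigma^2}+ck,\qquad
\epsilon=(\alpha G\tau)^{2/3}.
\end{equation}

\begin{algorithm}
\caption{Smoothed-Entropy Mirror Descent}\label{alg:base}
\begin{algorithmic}
\STATE Given $\sigma$ and $k$, compute $\nu_1$ from \eqref{eq:update} with $t=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $\theta_t=\int z\,d\nu_t(z)\in\cS$ and observe $\nabla_t$.
\STATE Set $r_t(z)=(1-\epsilon)\log\big(1+\alpha\nabla_t^\top(\theta_t-z)\big)$.
\STATE Compute $\nu_{t+1}$ from \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal $\epsilon_0\in(0,\frac12]$ such that, if $\epsilon\le\epsilon_0$, Algorithm~\ref{alg:base} satisfies
\[
\cR_d\le(1+C\epsilon)\left[\frac{\alpha G^2\tau^2T}2+\frac n{2\alpha}\log\Big(1+\frac{D^2}{n\sigma^2}\Big)+\frac{\lambda V}\alpha\right]
\]
for every comparison sequence in $\cS$ of path length at most $V$.
\end{theorem}

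The next section gives the main steps, and the Appendix completes the proof. Multiplying all lengths by $\alpha G$ and all losses by $\alpha$ reduces each of our statements to the case $\alpha=G=1$. \emph{All proofs use this normalization}, in which $D$ stands for the original $\alpha GD$.

\begin{corollary}\label{cor:B}
There is a universal $c_1\in(0,1]$ such that, if $\sigma\le c_1\min\{D,1/(\alpha G)\}$ and $k=m^{-1/3}D^2/\sigma^2$, then
\[
\cR_d\le\big(1+Cm^{-1/3}+C(\alpha G\sigma)^{2/3}\big)B(\sigma,V).
\]
\end{corollary}

\begin{proof}
Let $\delta=m^{-1/3}$. Since $\sigma\le D$, we have $\frac12\le m\le\min\{n,D^2/\sigma^2\}$. Hence $k\ge\delta m=\delta^{-2}$, and
\[
\frac{2D^2}{nk}=\frac{2\sigma^2}{\delta n}\le2\delta^2\sigma^2,\qquad
\frac{D^2}{k^2}=\frac{\sigma^2}{\delta k}\le\delta\sigma^2,\qquad
\lambda^2=(1+4\delta)\frac m{4\sigma^2}.
\]
Thus $\tau^2\le(1+C\delta)\sigma^2$ and $\epsilon\le C\sigma^{2/3}$. For small $c_1$, Theorem~\ref{thm:main} applies.
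\end{proof}

Theorem~\ref{thm:main} also gives an explicit constant in each fixed dimension. With $k=D^2/(\sigma^2\sqrt{2n})$, we have $\lambda\tau\to\sqrt n/2+\sqrt2$ as $\sigma\to0$. So if $V/T\to0$ and $TV^2/\log^3T\to\infty$, tuning $\sigma$ gives
\[
\cR_d\le(1+o(1))\big(1+\sqrt{8/n}\big)^{2/3}\cdot\frac32\Big(\frac{nG^2TV^2}{4\alpha}\Big)^{1/3}.
\]

The next result describes the best choice of $\sigma$ in Corollary~\ref{cor:B}. It is proved in the Appendix.

\begin{proposition}\label{prop:psi}
The function $B(\cdot,V)$ has a unique minimizer $\sigma_*$. With $m_*=m(\sigma_*)$,
\begin{gather}
\alpha^2G^2T=\frac{m_*}{\sigma_*^2}+\frac{V\sqrt{m_*}\,(2-m_*/n)}{2\sigma_*^3},\label{eq:foc}\\
\frac1{m_*}\le\omega:=\frac1n+\frac1{\alpha GD}\sqrt{\frac{1+V/D}T}.\label{eq:omega}
\end{gather}
Moreover $\Psi(V)\le\min\{\Psi_1,\Psi_2\}$, where
\[
\Psi_1=\frac n{2\alpha}\Big(1+\log\Big(1+\frac{\alpha^2G^2D^2T}{n^2}\Big)\Big)+\frac32\Big(\frac{nG^2TV^2}{4\alpha}\Big)^{1/3},
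\qquad\Psi_2=G\sqrt{T(D^2+DV)}.
\]
Let $\chi=\alpha^2G^2D^2T/\big(n^2(1+V/D)\big)$. Then $\Psi(V)/\Psi_1\to1$ as $\chi\to\infty$, and $\Psi(V)/\Psi_2\to1$ as $\chi\to0$.
\end{proposition}

\section{From Random Discounting to a Movement Bound}

The kernel \eqref{eq:kernel} has two costs. Its variance, at most $\tau^2$, is paid in every round. A Lipschitz constant, at most $\lambda$, is paid per unit of path length. We bound these in turn.

Every density below is a mixture of isotropic Gaussians, with means of norm at most $D$ and variances in $[\sigma^2,1/c]$. Such densities $p$ have a common Gaussian envelope. Also, $\log p$ and its first two derivatives grow at most quadratically, uniformly in $p$. This justifies our differentiations under the integral and integrations by parts. It also makes the objective in \eqref{eq:update} weakly continuous in $\nu$, so a maximizer exists.

\begin{lemma}\label{lem:moments}
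If $z\in\cS$ and $\|g\|\le1$, then $\zeta=g^\top(\hat z-z)$ satisfies $\bbE\zeta=0$, $\bbE\zeta^2\le\tau^2$ and $\bbE\zeta^8\le C\tau^8$.
\end{lemma}

\begin{proof}
We have $\bbE\Gamma=k/(k+1)$ and $\bbE\Gamma^2=k/(k+2)$. So $\bbE\hat z=z$, and
\[
\bbE\zeta^2\le\frac{D^2}{k(k+2)}+\Big(1+\frac1k\Big)^2\Big(\sigma^2+\frac{2D^2}{n(k+2)}\Big)\le\tau^2 .
\]
Write $\Gamma=e^{-\mathcal E/k}$ with $\mathcal E$ standard exponential. Then $|(1+1/k)\Gamma-1|\le(1+\mathcal E)/k$ and $1-\Gamma^2\le2\mathcal E/k$. Therefore $|\zeta|\le\tau(1+\mathcal E)(1+|g^\top\xi|)$, which gives the last claim.
\end{proof}

The next lemma is the reason for the random discount. It holds at every $z$, including points that are very unlikely under $\nu$.

\begin{lemma}\label{lem:lip}
Let $p=p_\nu$ for any probability measure $\nu$ on $\cS$. Put $H(z)=-\bbE\log p(U_z)$ and $\bar c=c\,\bbE\Gamma^2$. Then $H(z)-\frac{\bar c}4\|z\|^2$ is $\lambda$-Lipschitz on the ball of radius $D$.
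\end{lemma}

\begin{proof}
Let $\mathcal L\varphi=\Delta\varphi+c\operatorname{div}(u\varphi)$ be the Ornstein--Uhlenbeck forward operator in the variable $u\in\bbR^n$. Let $\varphi_\gamma$ be the density of $N(\gamma z,v(\gamma)I)$. Since $-c\gamma v'(\gamma)=2-2cv(\gamma)$, differentiation gives $\mathcal L\varphi_\gamma=-c\gamma\,\partial_\gamma\varphi_\gamma$. Integrating by parts in $\gamma$,
\[
\mathcal Lq_z=-ck\int_0^1\gamma^k\,\partial_\gamma\varphi_\gamma\,d\gamma=ck(q_z-\varphi_1)\le ck\,q_z .
\]
This inequality is linear, so it passes to the mixture $p$. In terms of $s=\nabla\log p$ it reads
\begin{equation}\label{eq:super}
\operatorname{div}s(u)+\|s(u)\|^2+c\,u^\top s(u)+cn\le ck .
\end{equation}

Fix $\|z\|\le D$ and $\gamma\in(0,1)$. Write $v=v(\gamma)$, $U=\gamma z+\sqrt v\,\xi$, $\bar s_\gamma=\bbE s(U)$ and $\tilde s=s(U)-\bar s_\gamma$. Gaussian integration by parts gives $\bbE\operatorname{div}s(U)=v^{-1/2}\bbE[\xi^\top\tilde s]$. The expectation of \eqref{eq:super} at $u=U$ is therefore
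\[
\|\bar s_\gamma\|^2+c\gamma z^\top\bar s_\gamma
+\bbE\Big[\|\tilde s\|^2+(v^{-1/2}+cv^{1/2})\,\xi^\top\tilde s\Big]+cn\le ck .
\]
By completing the square, the expectation in this display is at least $-\frac n4(v^{-1/2}+cv^{1/2})^2$. Hence
\[
\Big\|\bar s_\gamma+\frac{c\gamma z}2\Big\|^2\le ck+\frac{c^2D^2}4+\frac n4\big(v^{-1/2}-cv^{1/2}\big)^2 .
\]
On $[\sigma^2,1/c]$, the last term is largest at $v=\sigma^2$. Using $n(1-c\sigma^2)=m=cD^2$, the right side is at most
\[
ck+\frac{cm}4+\frac{m(1-c\sigma^2)}{4\sigma^2}=\lambda^2 .
\]
Finally, $\nabla H(z)-\frac{\bar c}2z=-\bbE\big[\Gamma(\bar s_\Gamma+c\Gamma z/2)\big]$, which has norm at most $\lambda$.
\end{proof}

\begin{lemma}\label{lem:track}
Run \eqref{eq:update} with any continuous rewards $r_1,\dots,r_T$. Let $M_t:\bbR^n\to(0,\infty)$ be continuous, with $|\log M_t|$ of at most quadratic growth. Set
\[
\Delta_t=\max_{z\in\cS}\big\{r_t(z)-\bbE\log M_t(\hat z)\big\}+\log\int\bbE M_t(\hat z)\,d\nu_t(z).
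\]
Then every sequence in $\cS$ of path length at most $V$ satisfies
\[
\sum_{t=1}^Tr_t(z_t)\le\sum_{t=1}^T\Delta_t+\frac n2\log\Big(1+\frac{D^2}{n\sigma^2}\Big)+\lambda V .
\]
\end{lemma}

\begin{proof}
Let $H_t(z)=-\bbE\log p_t(U_z)$. At $\nu_{t+1}$, the derivative of the objective in \eqref{eq:update} toward the point mass at $z\in\cS$ is nonpositive:
\[
r_t(z)-\int r_t\,d\nu_{t+1}-\int(q_z-p_{t+1})\log\frac{p_{t+1}}{p_t}\le0 .
\]
Equivalently,
\begin{equation}\label{eq:three}
r_t(z)\le\Big[\int r_t\,d\nu_{t+1}-\KL(p_{t+1}\|p_t)\Big]+H_t(z)-H_{t+1}(z).
\end{equation}
For $t=0$ this shows that $H_1\le H_0$ on $\cS$. For $t\ge1$, apply the variational inequality $\KL(p\|p')\ge\int\phi p-\log\int e^\phi p'$ with $\phi(u)=\log M_t((1+1/k)u)$. It bounds the bracket by $\Delta_t$.

Sum \eqref{eq:three} at $z=z_t$, and bound each difference $H_t(z_t)-H_t(z_{t-1})$ by Lemma~\ref{lem:lip}:
\begin{equation}\label{eq:sum}
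\sum_{t=1}^T\big(r_t(z_t)-\Delta_t\big)\le H_0(z_1)-H_{T+1}(z_T)+\frac{\bar c}4\big(\|z_T\|^2-\|z_1\|^2\big)+\lambda V .
\end{equation}
Cross-entropy is at least entropy, and conditioning on $\Gamma$ does not increase entropy. So $H_{T+1}\ge\frac n2\log(2\pi e\sigma^2)$. Also $\bbE\|U_z\|^2=n/c-(D^2-\|z\|^2)\bbE\Gamma^2$, which gives
\[
H_0(z_1)=\frac n2\log\frac{2\pi e}c-\frac{\bar c}2\big(D^2-\|z_1\|^2\big).
\]
Since $\|z_1\|,\|z_T\|\le D$, the terms of \eqref{eq:sum} containing $\bar c$ have a nonpositive sum. The claim follows from $1/(c\sigma^2)=1+D^2/(n\sigma^2)$.
\end{proof}

\section{Online Least-Squares}\label{sec:ls}

In online regression, the learner sees a feature vector $a_t$ with $\|a_t\|\le A$ and predicts a number $\hat y_t$. It then sees a label with $|y_t|\le Y$. The dynamic regret is
\[
\cR_d=\frac12\sum_{t=1}^T\big((y_t-\hat y_t)^2-(y_t-a_t^\top z_t)^2\big).
\]
For this problem we set $\alpha=1/Y^2$ and $G=AY$ in all formulas. Our normalization becomes $A=Y=1$.

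We use the mixability of the square loss \cite{vovk}: for every probability measure $\mu$ on $\bbR$ there is a number $\hat y$ such that
\begin{equation}\label{eq:mix}
\int e^{-(y-u)^2/2}\,d\mu(u)\le e^{-(y-\hat y)^2/2}\qquad\text{for all }y\in[-1,1].
\end{equation}
The learner chooses $\hat y_t$ by applying \eqref{eq:mix} to the law of $a_t^\top\hat z$ with $z\sim\nu_t$. It then runs \eqref{eq:update} with
\[
r_t(z)=\tfrac12(y_t-\hat y_t)^2-\tfrac12(y_t-a_t^\top z)^2 .
\]

\begin{theorem}\label{thm:ls}
For all $\sigma,k>0$, this learner satisfies
\[
\cR_d\le\frac{A^2\tau^2T}2+\frac{nY^2}2\log\Big(1+\frac{D^2}{n\sigma^2}\Big)+Y^2\lambda V .
\]
In particular, the conclusion of Corollary~\ref{cor:B} holds for it.
\end{theorem}

\begin{proof}
The formula for $r_t$ makes sense on all of $\bbR^n$, so take $M_t=e^{r_t}$ in Lemma~\ref{lem:track}. By Lemma~\ref{lem:moments},
\[
r_t(z)-\bbE r_t(\hat z)=\tfrac12\bbE\big(a_t^\top(\hat z-z)\big)^2\le\tau^2/2 .
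\]
By \eqref{eq:mix}, $\int\bbE M_t(\hat z)\,d\nu_t(z)\le1$. Hence $\Delta_t\le\tau^2/2$.
\end{proof}

\section{Meta-algorithm}

The scale $\sigma_*$ depends on $V$. As in \cite{ader,yuan}, we remove this dependence by running several copies in parallel. Copy $j=1,2,\dots$ uses
\[
\sigma_j^2=\frac j{\alpha^2G^2T},\qquad\text{for all $j$ with }\sigma_j\le c_1\min\{D,1/(\alpha G)\}.
\]
It takes $k$ from Corollary~\ref{cor:B}, and $\epsilon_j$ is the resulting value in \eqref{eq:taulambda}.

\subsection{Exp-concave case}

Only the gradient at the played point is assumed to be bounded, so all copies must share it. Algorithm~\ref{alg:meta} does this with the tilted weights of \cite{gaillard,metagrad}.

\begin{algorithm}
\caption{Meta-Algorithm}\label{alg:meta}
\begin{algorithmic}
\STATE Initialize each $\nu_1^j$ as in Algorithm~\ref{alg:base}. Set $\beta_j=1-\epsilon_j$ and $W_1^j=1/(j(j+1))$.
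\FOR{$t=1,\dots,T$}
\STATE Let $\theta_t^j$ be the mean of $\nu_t^j$. Play $\theta_t=\sum_j\beta_jW_t^j\theta_t^j\big/\sum_j\beta_jW_t^j$ and observe $\nabla_t$.
\STATE Set $W_{t+1}^j=W_t^j\big(1+\beta_j\alpha\nabla_t^\top(\theta_t-\theta_t^j)\big)$.
\STATE Update $\nu_t^j$ by \eqref{eq:update} with the reward $\beta_j\log\big(1+\alpha\nabla_t^\top(\theta_t-z)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Simultaneously for every $V\ge0$ with $\sigma_*\le\frac{c_1}2\min\{D,1/(\alpha G)\}$, Algorithm~\ref{alg:meta} satisfies
\[
\cR_d\le\big(1+Cm_*^{-1/3}+C(\alpha G\sigma_*)^{2/3}\big)\Psi(V).
\]
\end{theorem}

The proof is in the Appendix. For fixed $\alpha,G,D$, the condition on $\sigma_*$ holds once $(1+V)/T$ is small, by \eqref{eq:omega}. When it fails, $\Psi(V)=\Omega(T)$, while any algorithm has $\cR_d\le2GDT$. So $\cR_d=O(\min\{\Psi_1,\Psi_2,T\})$ for all $n$, $T$ and $V$, which implies \eqref{eq:li}.

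\subsection{Least-squares case}

Here each copy runs the learner of Section~\ref{sec:ls}. Give the prediction of copy $j$ a weight proportional to $e^{-L_j}/(j(j+1))$, where $L_j$ is its normalized loss so far. Apply \eqref{eq:mix} to this discrete measure.

\begin{theorem}\label{thm:metals}
The resulting learner satisfies the conclusion of Theorem~\ref{thm:meta}.
\end{theorem}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $\cS$ be the ball of radius $D$ centered at the origin, with $\alpha GD<1$. For all $n$, $T$ and $V\ge0$, and for every algorithm, a randomized adversary produces losses and a comparison sequence in $\cS$ of path length at most $V$ such that
\[
\bbE\cR_d\ge\Big(1-\frac{Cm_*^{-1/3}}{1-\alpha GD}\Big)\Psi(V).
\]
This holds both for exp-concave losses and for online least-squares. If the exp-concave losses must satisfy $\|\nabla f_t\|\le G$ on all of $\cS$, it holds with the right side divided by $1+\alpha GD$.
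\end{theorem}

The proof is in the Appendix. The adversary draws each gradient at random, orthogonally to a few vectors that summarize the past. Orthogonality makes the norms and the path length of the comparison sequence deterministic. Randomness spreads the curvature over nearly all $n$ directions.

Let $\cR^\star(V)$ be the minimax dynamic regret on the ball when $V$ is known, in either the exp-concave game of Section~2 or the least-squares game of Section~\ref{sec:ls}.

\begin{corollary}\label{cor:minimax}
Let $\alpha GD<1$, and suppose that $\omega$ from \eqref{eq:omega} is at most $c_1^2/4$. Then
\[
1-\frac{C\omega^{1/3}}{1-\alpha GD}\le\frac{\cR^\star(V)}{\Psi(V)}\le1+C\omega^{1/3}.
\]
One algorithm attains the upper bound for all such $V$.
\end{corollary}

\begin{proof}
We have $(\alpha G\sigma_*)^2\le\sigma_*^2/D^2\le1/m_*\le\omega$. Apply Theorems~\ref{thm:meta}--\ref{thm:lower}.
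\end{proof}

The range $\alpha GD<1$ includes all the curvature used by the general exp-concave case of \cite{yuan}, whose step parameter is capped at $\frac12\min\{\alpha,1/(4GD)\}$. That paper bounds the gradient on all of $\cS$. For this smaller class of losses, our results give the minimax regret within a factor $(1+o(1))(1+\alpha GD)$. They are thus asymptotically exact for it when $\alpha GD$ and $\omega$ both tend to zero.

\section{Conclusion}

In high dimension, the minimax regret of exp-concave optimization and of online least-squares on a ball is given by the one-dimensional minimization \eqref{eq:psi}. The formula covers all sublinear path lengths, including zero, and one algorithm attains it throughout.

Three questions remain open here. First, the upper bound holds for every $n$ and every $\alpha GD$, but we prove that its constant is optimal only for growing $n$ and $\alpha GD<1$. Second, the lower bound uses losses whose Hessians have rank one, so it does not address the strongly convex subclass. Third, we do not know whether a polynomial-time algorithm can attain $(1+o(1))\Psi(V)$.

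\begin{thebibliography}{99}
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{ader} L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
\bibitem{hazan} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{yuan} J. Yuan and A. Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. arXiv, September 2019.
\bibitem{baby21} D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
\bibitem{baby22} D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
\bibitem{mixability} Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. ICML, 2025.
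\bibitem{portfolios} Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
\bibitem{switching} Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem{interval} Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem{li} Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem{abernethy} J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
\bibitem{koolen} W. Koolen, A. Malek, P. Bartlett, and Y. Abbasi-Yadkori. Minimax time series prediction. NeurIPS, 2015.
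\bibitem{pinsker} M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 1980.
\bibitem{herbster} M. Herbster and M. Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1, 2001.
\bibitem{heavy} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1981.
\bibitem{george} E. George, F. Liang, and X. Xu. Improved minimax predictive densities under Kullback--Leibler loss. \emph{Annals of Statistics}, 34, 2006.
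\bibitem{vovk} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem{gaillard} P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. COLT, 2014.
\bibitem{metagrad} T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
\bibitem{rts} H. Rauch, F. Tung, and C. Striebel. Maximum likelihood estimates of linear dynamic systems. \emph{AIAA Journal}, 3, 1965.
\end{thebibliography}

\appendix
\section*{Appendix}

Throughout, $\alpha=G=1$.

\paragraph{Proof of Theorem~\ref{thm:main}:}
We prove a slightly more general statement, which is needed for the meta-algorithm. Let the played points $\theta_t\in\cS$ be arbitrary. Define the rewards as in Algorithm~\ref{alg:base}, and let $\bar\theta_t$ be the mean of $\nu_t$. With $\beta=1-\epsilon$, we claim that
\begin{equation}\label{eq:general}
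\beta\cR_d\le\sum_{t=1}^T\log\big(1+\beta\nabla_t^\top(\theta_t-\bar\theta_t)\big)
+(1+C\epsilon)\frac{\tau^2T}2+\frac n2\log\Big(1+\frac{D^2}{n\sigma^2}\Big)+\lambda V .
\end{equation}
The theorem is the case $\theta_t=\bar\theta_t$.

By \eqref{eq:tangent}, $\beta\cR_d\le\sum_tr_t(z_t)$. We apply Lemma~\ref{lem:track} with
\[
M_t(u)=\max\big\{1+\beta\nabla_t^\top(\theta_t-u),\ \epsilon/2\big\}.
\]
Fix $t$ and $z\in\cS$. Put $x=\nabla_t^\top(\theta_t-z)>-1$ and $b=1+\beta x>\epsilon$. Then $M_t(\hat z)=\max\{b+\zeta,\epsilon/2\}$, where $\zeta=-\beta\nabla_t^\top(\hat z-z)$ obeys Lemma~\ref{lem:moments}. Recall that $\tau^2=\epsilon^3$.

\emph{The second term of $\Delta_t$.} We have $M_t(\hat z)\le b+\zeta+|\zeta|\mathbf 1\{|\zeta|>\epsilon/2\}$. Therefore
\[
\bbE M_t(\hat z)\le b+C\tau^8/\epsilon^7\le b\,(1+C\tau^8/\epsilon^8)=b\,(1+C\epsilon\tau^2).
\]
Since $b$ is affine in $z$, averaging over $\nu_t$ gives
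\begin{equation}\label{eq:normalizer}
\log\int\bbE M_t(\hat z)\,d\nu_t(z)\le\log\big(1+\beta\nabla_t^\top(\theta_t-\bar\theta_t)\big)+C\epsilon\tau^2 .
\end{equation}

\emph{The first term of $\Delta_t$.} With $y=\zeta/b$,
\[
\log M_t(\hat z)\ge\log b+y-\frac{y^2}2-8|y|^3\log\frac{2b}\epsilon .
\]
For $y\ge-\frac12$, this follows from $\log(1+y)\ge y-y^2/2-|y|^3$. For $y<-\frac12$, the right side is at most $\log(\epsilon/2)$.

Taylor's theorem also gives
\[
(1+x)^\beta\le1+\beta x-\frac{\beta\epsilon}2x_-^2\le b-\frac\epsilon2(1-b)_+^2,
\]
so $r_t(z)\le\log b-\epsilon(1-b)_+^2/(2b)$. Combining the two estimates,
\[
r_t(z)-\bbE\log M_t(\hat z)\le\Lambda(b):=\frac{\tau^2}{2b^2}+\frac{C\tau^3}{b^3}\log\frac{2b}\epsilon-\frac{\epsilon(1-b)_+^2}{2b}.
\]
If $\epsilon<b<\frac12$, then $\log(2b/\epsilon)\le2b/\epsilon$ yields
\[
b\Lambda(b)\le\frac{\tau^2}{2\epsilon}+\frac{C\tau^3}{\epsilon^2}-\frac\epsilon8\le C\epsilon^2-\frac\epsilon8\le0
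\]
for small $\epsilon_0$. If $b\ge\frac12$, put $h=(1-b)_+$ and use $b^{-2}\le1+6h$:
\[
\Lambda(b)\le\frac{\tau^2}2+\Big(3\tau^2h-\frac{\epsilon h^2}2\Big)+C\tau^3\log\frac1\epsilon
\le\frac{\tau^2}2+\frac{9\tau^4}{2\epsilon}+C\tau^3\log\frac1\epsilon
\le\frac{\tau^2}2+C\epsilon\tau^2 .
\]
Together with \eqref{eq:normalizer} and Lemma~\ref{lem:track}, this proves \eqref{eq:general}. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:psi}:}
Put $y=n\sigma^2/D^2$, so that $m=n/(1+y)$. Differentiating $B$ shows that a stationary point is characterized by \eqref{eq:foc}, or equivalently by
\begin{equation}\label{eq:focy}
\frac{D^2T}{n^2}=\frac1{y(1+y)}+\frac VD\cdot\frac{1+2y}{2\big(y(1+y)\big)^{3/2}} .
\end{equation}
Both functions of $y$ on the right decrease strictly from $\infty$ to $0$. Since $B\to\infty$ as $\sigma\to0$ or $\sigma\to\infty$, the unique stationary point is the minimizer.

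Inserting $m_*\le D^2/\sigma_*^2$ in \eqref{eq:foc} gives $T\le(D^2+DV)/\sigma_*^4$, which is \eqref{eq:omega}. Similarly,
\begin{equation}\label{eq:flat}
B(\sigma,V)\le\frac{\sigma^2T}2+\frac{D^2+DV}{2\sigma^2},
\end{equation}
and the minimum of the right side is $\Psi_2$. Using $m\le n$ and $\sigma^2=n/T+(\sqrt nV/(2T))^{2/3}$ gives $\Psi\le\Psi_1$.

By \eqref{eq:focy}, $\chi$ is a convex combination of the two decreasing functions, evaluated at $y_*=n\sigma_*^2/D^2$. If $\chi\to0$, then $y_*\to\infty$. The two sides of \eqref{eq:flat} then have ratio tending to one at $\sigma_*$, so $\Psi\ge(1-o(1))\Psi_2$.

If $\chi\to\infty$, then $y_*\to0$ and $m_*/n\to1$. The first and third terms of $B(\sigma_*,V)$ then sum to at least $(1-o(1))\frac32(nTV^2/4)^{1/3}$. For the second term, $\sigma_*^2T\le2\Psi$ gives
\[
\log(1+D^2T/n^2)\le\log(1+1/y_*)+\log(1+2\Psi/n).
\]
Hence $\Psi_1\le(1+o(1))\Psi+\frac n2\big(1+\log(1+2\Psi/n)\big)$. The last term is $o(\Psi)$, because $\Psi/n\ge\frac12\log(1+1/y_*)\to\infty$. \hfill$\square$

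\paragraph{Proof of Theorems~\ref{thm:meta} and~\ref{thm:metals}:}
By \eqref{eq:foc} and $\sigma_*\le D$,
\[
2\Psi\ge\sigma_*^2T\ge m_*\ge\tfrac12 .
\]
Let $j=\lceil\sigma_*^2T\rceil$. Then $\sigma_*^2\le\sigma_j^2\le3\sigma_*^2$, so copy $j$ exists. Also $m(\sigma_j)\ge m_*/3$ and $j\le6\Psi$. The last two terms of $B$ are nonincreasing in $\sigma$, so $B(\sigma_j,V)\le\Psi+\frac12$.

In Algorithm~\ref{alg:meta}, the weights are positive by \eqref{eq:tangent}. The choice of $\theta_t$ keeps their sum constant, and this sum is at most one. Hence
\[
\sum_{t=1}^T\log\big(1+\beta_j\nabla_t^\top(\theta_t-\theta_t^j)\big)=\log\frac{W_{T+1}^j}{W_1^j}\le\log(j(j+1)).
\]
Apply \eqref{eq:general} to copy $j$, with the estimates from the proof of Corollary~\ref{cor:B}:
\[
\cR_d\le\big(1+Cm_*^{-1/3}+C\sigma_*^{2/3}\big)\big(\Psi+\tfrac12\big)+2\log(j(j+1)).
\]
For least-squares, multiplying the inequalities \eqref{eq:mix} over all rounds shows that the learner loses at most $\log(j(j+1))$ more than copy $j$. Theorem~\ref{thm:ls} then gives the same display. In both cases, the proof ends with
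\[
1+\log(j(j+1))\le C\Psi^{2/3}\le Cm_*^{-1/3}\Psi. \tag*{$\square$}
\]

\paragraph{Proof of Theorem~\ref{thm:lower}:}
Here $D<1$. Write $\sigma=\sigma_*$, $m=m_*$, $c=m/D^2$ and $\delta=m^{-1/3}$. We may assume $\delta\le\frac18$, since otherwise the claimed bound is negative for $C\ge8$. Note that $\sigma^2\le1/c\le\delta^3$. The comparison sequence below is modeled on a Kalman smoother \cite{rts} with truncated look-ahead.

\emph{Step 1: parameters.} Let $w=c\sigma^2=1-m/n$ and $P=2\sigma^2/(1+w)$. Then $m\sigma^2=wD^2$, and
\begin{equation}\label{eq:precisions}
c+\frac m{2n\sigma^2}=\frac1P,\qquad\frac1P+\frac m{2n\sigma^2}=\frac1{\sigma^2}.
\end{equation}
Equation \eqref{eq:foc} says that $T=m/\sigma^2+T_1$, where $T_1=V\sqrt m/(P\sigma)$. In particular, $\Psi\ge m/2$. Define
\begin{gather*}
T_0=\Big\lfloor\frac m{2\sigma^2}\Big\rfloor,\qquad
L=\Big\lceil\frac{\delta m}{\sigma^2}\Big\rceil,\qquad
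K=\big(\lfloor T_1/L\rfloor-1\big)_+,\qquad J=\lceil\delta^{-2}\rceil,\\
E_-=n\Big(\frac1c-P\Big)=\frac{D^2}{1+w},\qquad
E_+=n(P-\sigma^2)=\frac{wD^2}{1+w},\qquad E_0=LP^2 .
\end{gather*}
These satisfy
\begin{equation}\label{eq:sizes}
E_-+E_+=D^2,\qquad
\frac{E_0}{E_+}=\frac{4L\sigma^2}{m(1+w)}\in[2\delta,8\delta],\qquad
J+4\le2\delta m\le2\delta n .
\end{equation}
If $T_1\ge L$, put $\rho_\pm=(1+E_0/E_\pm)^{-1/2}$. If $T_1<L$, so that $K=0$, put $\rho_\pm=1$.

Divide time into blocks $0,1,\dots,K+1$, and give each round a weight $\eta_t$:
\begin{itemize}
\item Block $0$ has $T_0$ rounds, and its $i$th weight is $(c+i/n)^{-1}$.
\item Blocks $1,\dots,K$ have $L$ rounds each, all of weight $P$.
\item Block $K+1$ has $T_0$ rounds, and its $i$th weight is $(1/P+i/n)^{-1}$.
\end{itemize}
The blocks occupy between $T-2L-2$ and $T$ rounds. The remaining rounds use the zero loss (for least-squares, $a_t=0$ and $y_t=0$), and the comparator does not move during them.

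By \eqref{eq:precisions}, $\sigma^2\le\eta_t\le1/c$, and $\eta_t\ge P$ in block $0$. If $1/\eta'=1/\eta+1/n$, then $(\eta')^2\le n(\eta-\eta')$. Telescoping shows that the squared weights of blocks $0$ and $K+1$ sum to at most $E_-$ and $E_+$, respectively. Within these two blocks, the squared weights after round $t$ sum to at most $n(\eta_t-P)$ and $n(\eta_t-\sigma^2)$, respectively.

\emph{Step 2: the adversary.} In round $t$ the adversary draws a unit vector $x_t$. Put
\[
u_j=\sum_{t\in\text{block }j}\eta_tx_t,\qquad F_0=0,\qquad F_{j+1}=\rho_-(F_j+u_j).
\]
Set $u_j=0$ for $j\notin\{0,\dots,K+1\}$, and $F_j=0$ for $j<0$. For $t$ in block $l$, the vector $x_t$ is uniform on the unit sphere of the orthogonal complement of
\[
\theta_t,\qquad\sum_{s\in\text{block }l,\ s<t}\eta_sx_s,\qquad u_{l-1},\dots,u_{l-J-1},\qquad F_{l-J-1}.
\]
For least-squares, $\theta_t$ is omitted. By \eqref{eq:sizes}, this complement has dimension at least $d=(1-2\delta)n$.

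The recursion for $F$ shows that $x_t\perp F_j$ whenever $l-J-1\le j\le l$. So, for every outcome, $\|u_j\|^2$ equals the sum of the squared weights in block $j$. Moreover,
\begin{equation}\label{eq:orth}
F_j,\ u_j,\ u_{j+1},\dots,u_{j+J+1}\quad\text{are pairwise orthogonal for every }j .
\end{equation}

\emph{Step 3: the comparison sequence.} For $0\le j\le K+1$, let
\[
\bar z_j=F_j+u_j+Q_j,\qquad Q_j=\sum_{i=1}^J\rho_+^iu_{j+i}.
\]
We claim that
\begin{equation}\label{eq:energy}
\|F_j\|^2\le E_-,\qquad\|Q_j\|^2\le\sum_{i\ge1}\rho_+^{2i}\|u_{j+i}\|^2\le E_+ .
\end{equation}
For $K=0$, this follows from $\|u_0\|^2\le E_-$ and $\|u_{K+1}\|^2\le E_+$. For $K\ge1$, these two bounds start a forward and a backward induction, whose step is $\rho_\pm^2(E_\pm+E_0)=E_\pm$. Since $F_0=Q_{K+1}=0$, we obtain for every $j$
\[
\|\bar z_j\|^2\le D^2+E_0\le(1+8\delta)D^2 .
\]

If $T_1<L$, then $\bar z_0=\bar z_1$ and the path length is zero. Otherwise, for $0\le j\le K$,
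\[
\bar z_{j+1}-\bar z_j=-(\rho_-^{-1}-1)F_{j+1}+(\rho_+^{-1}-1)Q_j+\rho_+^Ju_{j+J+1}.
\]
The three terms are orthogonal by \eqref{eq:orth}. We have $\rho_\pm^{-1}-1\le E_0/(2E_\pm)$ and $\|u_{j+J+1}\|^2\le E_+$. Also, by \eqref{eq:sizes},
\[
\rho_+^{2J}\le(1+2\delta)^{-J}\le e^{-1/\delta}\le6\delta^3\le6\delta\,\frac{E_0^2}{4E_+^2}.
\]
Consequently,
\[
\|\bar z_{j+1}-\bar z_j\|^2\le(1+6\delta)\frac{E_0^2}4\Big(\frac1{E_-}+\frac1{E_+}\Big)
=(1+6\delta)\frac{L^2P^2\sigma^2}m=(1+6\delta)\Big(\frac{LV}{T_1}\Big)^2 .
\]
There are $K+1\le T_1/L$ moves. Let $\kappa=1+4\delta$, and set $z_t=\bar z_j/\kappa$ on block $j$. For every outcome, this sequence lies in $\cS$ and has path length at most $V$.

\emph{Step 4: the gain in one round.} For $t$ in block $j$, let $X_t=x_t^\top\bar z_j$. The vector $x_t$ is orthogonal to $F_j$ and to the earlier part of $u_j$. Hence
\[
X_t=\eta_t+\sum_{s>t}h_{ts}\,x_t^\top x_s
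\]
with deterministic coefficients $h_{ts}$. The rounds in later blocks contribute at most $E_+$ to $\sum_sh_{ts}^2$, by \eqref{eq:energy}, and nothing if $j=K+1$. Adding the within-block bounds of Step~1 gives, in every block,
\[
\sum_{s>t}h_{ts}^2\le n(\eta_t-\sigma^2)+E_0\le n\big(\eta_t-\sigma^2+8\delta\sigma^2\big).
\]
Given the past, $x_s$ is uniform on the unit sphere of a subspace of dimension at least $d$. So, for $s>t$, the variable $x_t^\top x_s$ is conditionally centered and sub-Gaussian with variance proxy $1/d$. Therefore $X_t-\eta_t$ is centered and sub-Gaussian with variance proxy at most $\eta_t-\sigma^2+C\delta\eta_t$. Using $\eta_t\le\delta^3$, we get
\begin{equation}\label{eq:round}
\bbE\Big[X_t-\frac{X_t^2}2\Big]\ge\frac{\eta_t+\sigma^2}2-C\delta\eta_t,\qquad
\bbE(X_t)_-^3\le C\eta_t^{3/2}\le C\delta\eta_t .
\end{equation}

Next we sum the weights. Compare the two end blocks with integrals, using \eqref{eq:precisions}, and note that $KL\ge T_1-2L$. This gives
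\[
\sum_t\eta_t\ge n\log\frac1{c\sigma^2}-\frac2c+P(T_1-2L).
\]
Here $PT_1=V\sqrt m/\sigma$, $P\le2\sigma^2$ and $L\sigma^2\le2\delta m$. Summing over the rounds in the blocks,
\begin{equation}\label{eq:total}
\sum_t\frac{\eta_t+\sigma^2}2\ge B(\sigma,V)-C\delta m\ge(1-C\delta)\Psi .
\end{equation}

\emph{Step 5: the losses.} In the exp-concave game, take $f_t(z)=-\log(1+x_t^\top z)$. This loss is differentiable and $1$-exp-concave on $\cS$, because $D<1$. Since $x_t\perp\theta_t$, we have $f_t(\theta_t)=0$ and $\|\nabla f_t(\theta_t)\|=1$. For $y\ge-D$,
\[
\log(1+y)\ge y-\frac{y^2}2-\frac{y_-^3}{3(1-D)} .
\]
As $\kappa\ge1$, it follows that
\[
f_t(\theta_t)-f_t(z_t)=\log\Big(1+\frac{X_t}\kappa\Big)\ge\frac1\kappa\Big(X_t-\frac{X_t^2}2-\frac{(X_t)_-^3}{3(1-D)}\Big).
\]
Now \eqref{eq:round} and \eqref{eq:total} give the claim.

If the gradient must be bounded on all of $\cS$, take $f_t(z)=-\log\big(1+x_t^\top z/(1+D)\big)$ instead. Its gradient has norm at most one on $\cS$. By concavity of the logarithm, its regret in each round is at least $1/(1+D)$ times the regret above.

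For least-squares, let $y_t$ be an independent uniform sign, and reveal $a_t=y_tx_t$. The conditional law of $x_t$ is symmetric, so $y_t$ remains uniform given $a_t$ and the past. The learner's expected loss is therefore at least $\frac12$. The comparator's loss is $\frac12(1-X_t/\kappa)^2$. So the expected regret in round $t$ is at least $\kappa^{-1}\bbE[X_t-X_t^2/2]$, and \eqref{eq:round} and \eqref{eq:total} again give the claim. \hfill$\square$

\end{document}
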